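# The Price of a Shared Markovian Policy under a Positive Reset Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In reset-free reinforcement learning (RL), one Markovian policy is optimal from all initial states among the policies that never reset. We ask how much of this survives when the agent may reset with probability $\varepsilon>0$ per episode. In the worst case, almost none of it does. Suppose the horizon is $H$ and total rewards lie in $[0,1]$. For every $\varepsilon\in(0,1/2]$, the worst-case loss of the best Markovian policy that meets the budget from all initial states is $1-\Theta(\sqrt{\log H/H})$. There are problems in which reward $0.99$ is attainable from every start, yet every such policy earns $e^{-\Omega(H)}$ from some start. We then determine what memory recovers. A random seed that is independent of the start reduces the worst-case loss to exactly $1/4$. A list of $m$ Markovian policies reduces it to $\Theta(1/m)$, and a policy graph with $m$ nodes per state reduces it to $\Theta(1/m^2)$. These last three rates do not depend on the horizon, the budget, or the number of states.

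## 1. Introduction

An agent that learns in the physical world cannot choose where its episodes begin. Returning it to a standard configuration requires a person, so it usually continues from wherever it stopped. A useful policy must therefore work from many initial states, and it must rarely need help from any of them.

Nguyen and Cheng (2023) model this requirement by a family of constrained Markov decision processes (CMDPs), one for each initial state. Their constraint forbids resets altogether. They show that all these CMDPs share a saddle-point with a Markovian policy, and this policy is the fixed comparator in their no-regret reduction. They also point out that the zero threshold is essential to the argument.

An operator may well accept one reset in a thousand episodes in exchange for better performance. Exact sharing can then fail, but one might expect an approximate version to hold. This leads to our question.

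> *If one Markovian policy must keep the reset probability at most $\varepsilon$ from every initial state, how much reward does it lose against the optimum of each initial state?*

A simple answer is to charge a penalty of $1/\varepsilon$ per reset and solve the resulting unconstrained problem. This meets the budget, but it may lose all the reward. We show that, for long horizons, no Markovian policy has an appreciably better worst-case guarantee. This holds even with randomization, dependence on time, and full knowledge of the model. We also find the exact order of the improvement that is possible, and tight rates for three ways of adding memory.

| Shared policy | Worst-case loss |
|---|---|
| Markovian, $\varepsilon=0$ (Nguyen and Cheng, 2023) | $0$ |
| Markovian, $0<\varepsilon\le 1/2$ | $1-\Theta(\sqrt{\log H/H})$ |
| Markovian with a random seed | $1/4$ |
| List of $m$ Markovian policies | $\Theta(1/m)$ |
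| Policy graph with $m$ nodes per state | $\Theta(1/m^2)$ |

## 2. Related Work

For a single initial state, a randomized Markovian policy can reproduce the state-action marginals of any policy (Derman and Strauch, 1966). Seeds and memory then have no value. It is also classical that the optimal policy of a CMDP depends on the initial state and can violate Bellman's principle (Haviv, 1996; Altman, 1999). Chang (2023) develops dynamic programming for deterministic policies that are feasible from every state. Tercan and Ozay (2025) bound the sensitivity of a given CMDP to its initial distribution.

The closest recent work is that of Gan and Mandal (2026), who constrain the onward cost of subprocesses. They show that optimizing over stationary policies is NP-hard, and they give an example in which history dependence is needed to earn any reward. That example uses state-dependent thresholds: a zero threshold at one state forbids an action that is wanted elsewhere. We study a single threshold common to all starts, for which our upper bound shows that a loss of $1$ is impossible. We know of no earlier determination of the worst-case loss in this setting. Berker et al. (2024) study a question of similar spirit, the value of recall, in extensive-form games.

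Our policies with memory use familiar ingredients. Mixing two Lagrangian-optimal policies goes back to Beutler and Ross (1985), and Calvo-Fullana et al. (2021) add the multiplier to the state. Budgeted MDPs carry the remaining budget instead (Boutilier and Lu, 2016; Carrara et al., 2019). One convex curve can be approximated to order $1/m^2$ with $m$ vertices (Dudley, 1974). Applying such an approximation at every Bellman backup, however, gives an error bound that grows with the horizon. Our construction avoids this growth.

Our contributions are the following.

1. We construct problems on which every feasible Markovian policy loses nearly all the reward. The proof rests on a combinatorial lemma about repeatedly halving a binary string.
2. We give a backward-induction algorithm that matches this lower bound, including its logarithmic factor.
3. We prove tight, horizon-independent bounds for seeds, lists, and policy graphs.

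## 3. Preliminary

**Problem Setup and Notation.** We consider finite MDPs with layers $\mathcal S_1,\dots,\mathcal S_H$, where $H\ge2$ and $\mathcal S_1$ is the set of initial states. Action $a$ at $s\in\mathcal S_h$ earns reward $r(s,a)\ge0$. The agent is then reset with probability $c(s,a)$, which ends the episode, or it moves to $s'\in\mathcal S_{h+1}$ with probability $P(s'|s,a)$. With any remaining probability, the episode ends without a reset. The total reward of every trajectory is at most $1$.

Up to one extra layer and the scaling of rewards, this is the model of Nguyen and Cheng (2023), with $c(s,a)$ the probability of entering a reset state. We write $V_r^\pi(s)$ and $V_c^\pi(s)$ for the expected sums of $r$ and $c$ from $s$. Thus $V_c^\pi(s)$ is the reset probability.

A state is *safe* if $V_c^\pi(s)=0$ for some $\pi$. Every safe state has a *safe action*, meaning one with zero cost and only safe successors. We keep the feasibility assumption of Nguyen and Cheng.

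**Assumption 3.1.** Every initial state is safe.

**Objective.** Fix a budget $\varepsilon>0$ and let
$$\mathrm{OPT}(s)=\max\{V_r^\pi(s):V_c^\pi(s)\le\varepsilon\},$$
where $\pi$ ranges over all policies. A policy is *feasible* if $V_c^\pi(s)\le\varepsilon$ for every $s\in\mathcal S_1$.

**Definition 3.2.** The *loss* of $\pi$ is $\max_{s\in\mathcal S_1}(\mathrm{OPT}(s)-V_r^\pi(s))$. The *price* of a policy class, for given $H$ and $\varepsilon$, is the supremum over MDPs of the infimum of the loss over feasible policies in the class.

**Penalized Policies.** Let $C^\pi=V_c^\pi/\varepsilon$ be the normalized cost. For $\lambda\in[0,1]$, define
$$L_\lambda(s)=\max_\pi\ V_r^\pi(s)-\lambda C^\pi(s).$$
Backward induction with a fixed tie-breaking rule gives a deterministic Markovian policy $\pi_\lambda$ that attains this maximum at every state. Let $R_\lambda$ and $C_\lambda$ be its reward and normalized cost. We use the following standard facts.

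**Lemma 3.3.** Let $0\le\lambda<\lambda'\le1$.

1. At every state, $\lambda(C_\lambda-C_{\lambda'})\le R_\lambda-R_{\lambda'}\le\lambda'(C_\lambda-C_{\lambda'})$. In particular, $C_\lambda\ge C_{\lambda'}$.
2. At a safe state, $L_\mu\ge0$ and $\mathrm{OPT}\le L_\mu+\mu$ for all $\mu\in[0,1]$, and $C_1\le1$.
3. If $C_\lambda\ge1\ge C_{\lambda'}$ at a safe state, some mixture of $\pi_\lambda$ and $\pi_{\lambda'}$ has normalized cost $1$ and reward at least $\mathrm{OPT}-(\lambda'-\lambda)$ there.

*Proof.* Part 1 restates the optimality of $\pi_\lambda$ and $\pi_{\lambda'}$. For part 2, compare $\pi_\mu$ with a zero-cost policy and with a policy attaining $\mathrm{OPT}$. Then $L_1\ge0$ gives $C_1\le R_1\le1$.

For part 3, give $\pi_\lambda$ a weight $q$ with $q(C_\lambda-C_{\lambda'})=1-C_{\lambda'}$. By part 1, the reward is at least $R_{\lambda'}+\lambda(1-C_{\lambda'})$. By part 2, $\mathrm{OPT}\le R_{\lambda'}+\lambda'(1-C_{\lambda'})$. ∎

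## 4. The Price of a Shared Markovian Policy

This section presents our main result. Complete proofs are in Appendix A.1. Logarithms are natural, and constants are not optimized.

**Theorem 4.1.** For every $H\ge2$ and $\varepsilon\in(0,1/2]$, the price of randomized Markovian policies lies between
$$1-250\sqrt{\frac{\log H}{H}}\qquad\text{and}\qquad1-\frac16\sqrt{\frac{\log H}{H}}.$$

The result extends to policies that may exceed the budget by a fixed factor.

**Corollary 4.2.** Let $H\ge3$, $\rho\ge1$ and $\rho\varepsilon\le1/2$. Suppose the shared policy may reset with probability $\rho\varepsilon$, while $\mathrm{OPT}$ keeps the budget $\varepsilon$. Then the price of Markovian policies is $\big(1-\Theta(\sqrt{\log H/H})\big)/\rho$.

The policy $\pi_{1/\rho}$ meets this relaxed budget and loses at most $1/\rho$, by Lemma 3.3(2). A constant reset penalty is therefore asymptotically minimax optimal among Markovian policies.

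### 4.1. A Hard Instance

Fix $\delta\in(0,1/3]$ and let $n=H-1$. For a binary string $w$, let its *density* $\theta(w)$ be its fraction of ones. The *halving MDP* is defined as follows.

- Layer $h$ consists of the binary strings of length $2^{H-h}$. The two constant strings are omitted from layer $1$.
- At a string $w$ of length at least two, the agent chooses its left or right half $w'$. It is reset with probability $\varepsilon\delta\,(\theta(w')-\theta(w))_+$, and otherwise it moves to $w'$. There is no reward.
- The final state $1$ gives reward $1$ and then resets with probability $\varepsilon(1+\delta)$. The final state $0$ has no reward and no cost.

**Theorem 4.3.** Let $\varepsilon\in(0,1/2]$ and $\eta=2\exp(-\delta^2n/2800)$, and suppose $\eta\le\delta/4$. In the halving MDP, every initial state is safe and has $\mathrm{OPT}\ge1-3\delta$. Every feasible Markovian policy earns less than $\eta$ from some initial state.

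Moving to the denser half at every step costs slightly more than the budget, and moving to the sparser half is free. An agent with memory flips one biased coin and commits to one of these plans.

A Markovian agent cannot commit. Any nonconstant string could be the first real decision of an episode, so both final states must remain reasonably likely from it. The next lemma shows that, from some start, the density must then move up and down many times. Each upward move is charged.

A *halving rule* assigns to each string of length $2,4,\dots,2^n$ a distribution on its two halves. Run the rule from $w$ without resets. Let $p(w)$ be the probability of ending at $1$, and let $T(w)$ be the expected sum of the absolute changes of $\theta$.

**Lemma 4.4.** Let $B\ge1$ and $\eta\in(0,1/2]$. Suppose a halving rule has $T(w)\le B$ and $\eta\le p(w)\le1-\eta$ for every nonconstant $w$. Then
$$n\le112B^2\log(1+1/\eta).$$

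### 4.2. A Matching Policy

Our policy is greedy for a penalty slightly below $1$, subject to a cap on its cost. The cap is a concave function of the reward that the policy earns. Set
$$\delta=\frac16\sqrt{\frac{\log H}{H}},\qquad\lambda=1-\delta,\qquad\Lambda=\log\Big(1+\frac1{2\delta}\Big),\qquad\gamma=\frac{4\delta^2}{\Lambda}.$$
For $0\le x\le u$, define
$$f(x)=\min\Big\{1,\frac{\log(1+x/\delta)}{\Lambda}\Big\},\qquad F(x,u)=u\,f(x/u),$$
with $F(0,0)=0$. The cap with $t$ steps remaining is
$$G_t(x,u)=\tfrac14F(x,u)+\big(\tfrac34-\delta\big)x+t\gamma(u-x).$$

> **Algorithm 1: Capped Backward Induction**
>
> For $h=H,\dots,1$ and each $s\in\mathcal S_h$, let $t=H-h+1$ and $u=L_0(s)$.
>
> 1. Let $a_1=\pi_\lambda(s)$. Let $(x_1,\kappa_1)$ be the value of $(V_r,\lambda C)$ obtained by playing $a_1$ and then following the policy already constructed.
> 2. If $s$ is unsafe or $\kappa_1\le G_t(x_1,u)$, play $a_1$ at $s$.
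> 3. Otherwise, take a safe action $a_0$, with values $(x_0,\kappa_0)$. Play $a_1$ with probability $q$ and $a_0$ with probability $1-q$. Choose $q$ so that $(x,\kappa)=(1-q)(x_0,\kappa_0)+q(x_1,\kappa_1)$ satisfies $\kappa=G_t(x,u)$.

**Theorem 4.5.** For every $\varepsilon>0$, Algorithm 1 is well defined. It returns a feasible Markovian policy $\pi$ with $V_r^\pi\ge L_{1-\delta}$ at every state.

### 4.3. Proof Sketches

**Proof Sketch of Theorem 4.3.** A feasible policy with reward at least $\eta$ everywhere satisfies the hypotheses of Lemma 4.4 with $B=5/\delta$.

To prove the lemma, we track strings that maximize $T+\beta p$ on a grid of $O(B\log(1/\eta))$ slopes $\beta$. The extreme slopes select the two constant strings, so the density passes from $0$ to $1$ along the grid. We concatenate neighboring maximizers. Whichever half the rule chooses, $T$ gains half the difference of their densities. The sum of the maxima therefore grows by a constant in every layer. Each maximum can grow by at most $B$ in total, which bounds $n$.

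**Proof Sketch of Theorem 4.5.** We maintain one concave bound on the scaled cost $\kappa$ and another on $\kappa+L_\lambda$. A safe action preserves the first bound, and a greedy action preserves the second. When they are mixed, a gap $v$ in the value of $f$ adds at most $q\delta v$ to the cost, while concavity saves at least $q\Lambda v^2/8$. The cap therefore needs to rise by only $O(\delta^2/\Lambda)$ per layer. This is affordable when $H\delta^2$ is a small multiple of $\log(1/\delta)$.

## 5. Shared Policies with Memory

We consider three larger policy classes.

- A *seeded policy* draws a Markovian policy at the start of the episode, independently of the initial state.
- A *list of size $m$* consists of $m$ Markovian policies. The agent draws one from a distribution that may depend on the initial state, and follows it for the episode.
- A *policy graph of width $m$* has at most $m$ nodes for each state, each with its own action distribution. The first node is drawn given the initial state. Each later node is drawn given the previous node, the action, and the new state.

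A node identifies its state, so the update in a policy graph can depend on the state being left. The following theorems hold for all $H\ge2$, $\varepsilon\in(0,1/2]$ and $m\ge1$.

**Theorem 5.1.** The price of seeded policies is $1/4$.

**Theorem 5.2.** The price of lists of size $m$ lies between $1/(144m)$ and $1/m$.

**Theorem 5.3.** The price of policy graphs of width $m$ lies between $1/(32m^2)$ and $17600/m^2$.

### 5.1. Algorithms

The seeded policy plays $\pi_\lambda$ with $\lambda$ uniform on $[0,1]$. The list is $\pi_{1/m},\pi_{2/m},\dots,\pi_1$. The policy graph carries a penalty and discards its last binary digit whenever that digit has little effect on the future cost.

Let $n=2^k$, and consider the grid of multiples of $1/n^2$ in $[0,1]$. Multiples of $1/n$ have *level* $0$. For $1\le i\le k$, odd multiples of $D_i=2^{-i}/n$ have level $i$. Put $\tau_i=2^{i/2}/n$. A point $\lambda$ of level $i\ge1$ is *active* at $s$ if
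$$C_\lambda(s)-C_{\lambda+D_i}(s)>\tau_i\,(1+C_\lambda(s)).$$
Points of level $0$ are always active.

> **Algorithm 2: Penalty Coarsening**
>
> 1. If $C_0(s_1)\le1$, set $\lambda=0$. Otherwise, draw $\lambda$ from two adjacent grid points as in Lemma 3.3(3).
> 2. At each state $s$ of the episode:
>    - While $\lambda$ is inactive at $s$, let $i$ be its level. Replace it by a random $\lambda'\in\{\lambda-D_i,\lambda+D_i\}$ with $\mathbb E\,C_{\lambda'}(s)=C_\lambda(s)$.
>    - Play $\pi_\lambda(s)$.

### 5.2. Analysis

We sketch the main ideas here and give complete proofs in Appendix A.2.

**Proof Sketch of Theorem 5.2.** A list with small loss must approximate many different threshold rules. Differences of consecutive threshold rules are orthogonal, while mixtures of $m$ policies span an affine space of dimension at most $m-1$. This gives the lower bound.

**Proof Sketch of Theorem 5.3.** The nodes of a state are its active points. Since $C_\lambda(s)$ is monotone in $\lambda$, there are only $O(n)$ of them. Replacements preserve the expected cost, and replacements at level $i$ lose $O(2^{-i/2}/n^2)$ in expected reward. The level never increases, so each level is charged at most once in an episode. This is why the horizon does not appear.

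## 6. Conclusion

A shared Markovian optimum exists when resets are forbidden. With any positive budget up to $1/2$, its worst-case loss approaches the entire reward as the horizon grows. A small amount of memory restores a guarantee that is independent of the horizon.

These results concern what one policy can represent. They limit the fixed comparator of a no-regret reduction and the policy that is finally deployed. They do not limit a learner that chooses a new policy after seeing each initial state. The hard instance also depends on $\varepsilon$ and has exponentially many states. The price as a function of the number of states, or of the dimension of a linear MDP, remains open.

## A. Appendix

### A.1. Missing Proofs for Section 4

#### A.1.1. Proof of Lemma 4.4

Let $\alpha=1/(12B)$ and $N=\lceil\log(1+1/\eta)/\log(1+\alpha)\rceil$. Since $\log(1+\alpha)\ge1/(13B)$ and $\log(1+1/\eta)>1$,
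$$N\le14B\log(1+1/\eta).\tag{1}$$
For $0\le i\le N$, define $\beta_{\pm i}=\pm B((1+\alpha)^i-1)$. Then $\beta_N\ge B/\eta$. Define the scores
$$\sigma_i(w)=T(w)+\beta_i\,p(w),\qquad-N\le i\le N.$$

We construct sets $W_t$ of strings of length $2^t$, each containing both constant strings. Start with $W_0=\{0,1\}$. Given $W_t$, let $M_t(i)=\max_{w\in W_t}\sigma_i(w)$, and let $w_i$ attain this maximum.

A nonconstant string has $\sigma_{-N}\le B-\beta_N\eta\le0$ and $\sigma_N\le B+\beta_N(1-\eta)\le\beta_N$. We may therefore take $w_{-N}$ to be all zeros and $w_N$ to be all ones. Let $W_{t+1}$ consist of the two constant strings and the concatenations $w_iw_{i+1}$ for $-N\le i<N$.

Fix $t<n$, and write $T_i,p_i,\theta_i$ for the values at $w_i$. The optimality of $w_i$ and $w_{i+1}$ gives
$$\beta_i(p_{i+1}-p_i)\le T_i-T_{i+1}\le\beta_{i+1}(p_{i+1}-p_i).\tag{2}$$
Thus $E_i:=(\beta_{i+1}-\beta_i)(p_{i+1}-p_i)$ is nonnegative, and $\sigma_i(w_{i+1})\ge M_t(i)-E_i$.

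The gap $\beta_{i+1}-\beta_i$ equals $\alpha(B+\beta_i)$ for $i\ge0$ and $\alpha(B-\beta_{i+1})$ for $i<0$. Hence (2) implies
$$E_i\le\alpha B(p_{i+1}-p_i)+\begin{cases}\alpha(T_i-T_{i+1}),&i\ge0,\\ \alpha(T_{i+1}-T_i),&i<0.\end{cases}$$
These bounds telescope, and $T_{\pm N}=0$. So $\sum_iE_i\le\alpha(B+2T_0)\le1/4$.

From $w_iw_{i+1}$, either move changes the density by exactly $|\theta_{i+1}-\theta_i|/2$. The score $\sigma_i(w_iw_{i+1})$ is this number plus a convex combination of $\sigma_i(w_i)$ and $\sigma_i(w_{i+1})$. Therefore
$$M_{t+1}(i)\ge M_t(i)-E_i+\tfrac12|\theta_{i+1}-\theta_i|.$$
Since $\theta_{-N}=0$ and $\theta_N=1$, summing gives
$$\sum_{i=-N}^{N-1}\big(M_{t+1}(i)-M_t(i)\big)\ge\tfrac14.$$

Finally, $M_0(i)=(\beta_i)_+$ and $M_n(i)\le B+(\beta_i)_+$. Summing over $t$ gives $n/4\le2NB$, and (1) completes the proof. ∎

#### A.1.2. Proof of Theorem 4.3

**The optimum.** Start from a nonconstant string. Always choosing a half of least density costs nothing and ends at $0$, so the string is safe.

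Always choosing a half of greatest density leads to $1$. The reset probabilities of these moves sum to at most $\varepsilon\delta$. This plan has reward at least $1-\delta/2$ and cost at most $\varepsilon(1+2\delta)$. Use it with probability $1/(1+2\delta)$, and use the safe plan otherwise. This shows that
$$\mathrm{OPT}\ge\frac{1-\delta/2}{1+2\delta}\ge1-3\delta.$$

**Markovian policies.** Suppose that $\pi$ is Markovian and feasible, with $V_r^\pi\ge\eta$ on $\mathcal S_1$. Let $w$ be a nonconstant string in any layer. Repeating $w$ up to length $2^n$ gives an initial state from which every policy reaches $w$ surely and at no cost. Since $\pi$ is Markovian,
$$V_r^\pi(w)\ge\eta,\qquad V_c^\pi(w)\le\varepsilon.$$

View $\pi$ as a halving rule and run it without resets. Given the path, mark each move independently with its reset probability. The true episode follows this path until the first mark. Let $q(w)$ be the probability of at least one mark, and put $x=V_r^\pi(w)$. Then
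$$q(w)+\varepsilon(1+\delta)x=V_c^\pi(w)\le\varepsilon.$$
It follows that $x\le1/(1+\delta)$ and $q(w)\le\varepsilon(1-x)$.

The path ends at $1$ without a mark with probability $x$, so $p(w)\ge\eta$. It ends at $0$ without a mark with probability $1-q(w)-x$, so
$$1-p(w)\ge(1-\varepsilon)(1-x)\ge\delta/4\ge\eta.$$

We have $q\le\varepsilon$ at every string, because $q=0$ at constant strings. By the Markov property, the probability of at least $j$ marks is at most $\varepsilon^j$. The expected number of marks is therefore at most $2\varepsilon$. It also equals $\varepsilon\delta$ times the expected sum of the increases of $\theta$, so that expected sum is at most $2/\delta$. The decreases exceed the increases by at most $1$. Hence $T(w)\le4/\delta+1\le5/\delta$.

Lemma 4.4 with $B=5/\delta$ now gives
$$n\le\frac{2800}{\delta^2}\log(1+1/\eta)<\frac{2800}{\delta^2}\log(2/\eta)=n,$$
a contradiction. ∎

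**Size of the instance.** For these parameters, (1) gives $N\le n$. The proof therefore inspects only strings with at most $2H$ distinct aligned blocks of each dyadic length. This family is closed under halving and repetition, so the MDP can be restricted to it. Each member is described by at most $2H$ pairs of block indices per layer. Thus $\exp(O(H^2\log H))$ states suffice.

#### A.1.3. Proof of Theorem 4.5

**Properties of the cap.** We have $\delta<1/4$, so $\Lambda>1$ and $\delta F(x,u)\le x$. Since $\log H\le\sqrt H$, we also have $\Lambda\ge\frac14\log H$. Hence $H\gamma\le4/9\le3/4-\delta$, and
$$G_t(x,u)\le\lambda u\qquad(0\le t\le H).\tag{3}$$

The function $f$ is concave and nondecreasing, with $f(0)=0$ and $f=1$ on $[1/2,1]$. Consequently, $F$ and $G_t$ are nonnegative, concave and positively homogeneous on the cone $0\le x\le u$. They are therefore superadditive and nondecreasing in $u$. Moreover, $G_t$ is nondecreasing in $t$, and $(G_t+\delta F)(x,x)=x$.

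**The invariant.** At $s\in\mathcal S_h$, write $t=H-h+1$, $u=L_0(s)$, $L=L_\lambda(s)$, $x=V_r^\pi(s)$ and $\kappa=\lambda C^\pi(s)$. We prove by backward induction that

- (a) $\kappa\le G_t(x,u)$ if $s$ is safe;
- (b) $\kappa+L\le G_t(x,u)+\delta F(x,u)$;
- (c) $L\le x$.

These statements imply the theorem. Indeed, (a), (3) and $u\le1$ give feasibility, and (c) is the reward bound.

Assume the invariant in the next layer, and use primes for values there. When $h=H$, the sums below are empty. For the greedy action, the immediate cost cancels in $\kappa_1+L$, so
$$\kappa_1+L=r(s,a_1)+\sum_{s'}P(s'|s,a_1)(\kappa'+L').$$
Every action satisfies $r(s,a)+\sum_{s'}P(s'|s,a)u'\le u$. Statements (b) and (c) in the next layer, with superadditivity and monotonicity, give
$$\kappa_1+L\le G_{t-1}(x_1,u)+\delta F(x_1,u),\qquad L\le x_1.\tag{4}$$
If $s$ is safe, a safe action has zero cost and only safe successors. Statement (a) in the next layer then gives
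$$\kappa_0\le G_{t-1}(x_0,u).\tag{5}$$

If the algorithm uses step 2, the invariant follows from (4) and the test in that step.

**The mixing step.** Suppose it uses step 3. Then $s$ is safe and $\kappa_1>G_t(x_1,u)$. With (4), this implies
$$0\le L<\delta F(x_1,u).$$
In particular, $u>0$. By homogeneity, we may divide all values by $u$ and assume $u=1$. By (5) and continuity, the required $q\in[0,1)$ exists, and (a) holds with equality. To obtain (b) and (c), it suffices to prove $L\le\delta f(x)$.

Suppose instead that $L>\delta f(x)$. Then $v:=f(x_1)-f(x)>0$, so $f(x)<1$ and $x<1/2$. By (4), $\kappa_1\le G_{t-1}(x_1,1)+\delta v$. Combining this with (5) and cancelling the affine terms of $G_{t-1}$ gives
$$\frac\gamma2<\gamma(1-x)=\kappa-G_{t-1}(x,1)\le\frac14\Big[(1-q)f(x_0)+qf(x_1)-f(x)\Big]+q\delta v.\tag{6}$$

Bound $f(x_0)$ by the tangent of $f$ at $x$, and use $(1-q)(x_0-x)=-q(x_1-x)$. The bracket in (6) is then at most $q\,(v-f'(x)(x_1-x))$. Here $f'(x)=1/(\Lambda(x+\delta))$. The definition of $v$ gives $(x_1+\delta)/(x+\delta)\ge e^{\Lambda v}$, so
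$$f'(x)(x_1-x)\ge\frac{e^{\Lambda v}-1}{\Lambda}\ge v+\frac{\Lambda v^2}{2}.$$
The right side of (6) is thus at most
$$q\Big(\delta v-\frac{\Lambda v^2}{8}\Big)\le\frac{2\delta^2}{\Lambda}=\frac\gamma2.$$
This contradicts (6) and completes the induction. ∎

#### A.1.4. Proofs of Theorem 4.1 and Corollary 4.2

Theorem 4.5 and Lemma 3.3(2) give the upper bound in Theorem 4.1.

For the lower bound, we may assume that the claimed bound is positive, since the loss of a feasible policy is nonnegative. Let $n=H-1$ and $\delta=53\sqrt{\log n/n}$. Then $\delta\le75\sqrt{\log H/H}<1/3$, and $\eta\le2/n\le\delta/4$. By Theorem 4.3, the loss is at least
$$1-3\delta-\delta/4\ge1-250\sqrt{\log H/H}.$$

For Corollary 4.2, run Algorithm 1 with budget $\rho\varepsilon$. Its reward is at least $\max_\pi\big(V_r^\pi-\lambda V_c^\pi/(\rho\varepsilon)\big)\ge\mathrm{OPT}-\lambda/\rho$.

Conversely, take the halving MDP with horizon $H-1$ and budget $\rho\varepsilon$. Put two new initial states before each old one. The first enters it surely. The second enters it with probability $1/\rho$ and otherwise ends the episode. The first kind forces the policy to be feasible in the old MDP. At the second kind, both the optimum for budget $\varepsilon$ and the policy's reward are $1/\rho$ times their old values. ∎

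### A.2. Missing Proofs for Section 5

The lower bounds below use two layers. They extend to any larger $H$ by adding layers without reward or cost.

#### A.2.1. Proof of Theorem 5.1

**Upper bound.** Fix an initial state. The function $\lambda\mapsto L_\lambda$ is convex, nonincreasing and piecewise linear, with derivative $-C_\lambda$ almost everywhere. For uniform $\lambda$, the normalized cost is
$$\int_0^1C_\lambda\,d\lambda=L_0-L_1\le1.$$
Integration by parts, monotonicity and Jensen's inequality show that the reward is
$$\int_0^1(L_\lambda+\lambda C_\lambda)\,d\lambda=2\int_0^1L_\lambda\,d\lambda-L_1\ge2\int_0^{1/2}L_\lambda\,d\lambda\ge L_{1/4}\ge\mathrm{OPT}-\tfrac14.$$

**Lower bound.** Let a second-layer state offer a null action and a risky action. The risky action has reward $1$ and cost $2\varepsilon$. One initial state reaches this state surely, and another reaches it with probability $1/2$.

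A seeded policy takes the risky action with the same probability from both starts. Feasibility at the first start bounds this probability by $1/2$. At the second start, the policy earns at most $1/4$, while $\mathrm{OPT}=1/2$. ∎

#### A.2.2. Proof of Theorem 5.2

**Upper bound.** If $C_{1/m}(s)\le1$, use $\pi_{1/m}$. Its reward is at least $L_{1/m}(s)\ge\mathrm{OPT}(s)-1/m$. Otherwise, since $C_1(s)\le1$, Lemma 3.3(3) applies to two consecutive members of the list.

**Lower bound.** Let $n=2m+2$. Each second-layer state $j\in\{1,\dots,n\}$ offers a null action and a risky action with reward $j/n$ and cost $2\varepsilon$.

For $1\le i<n$, consider all distributions $\nu^-$ on $\{1,\dots,i\}$ and $\nu^+$ on $\{i+1,\dots,n\}$ whose masses are multiples of $1/(2n)$. For each such pair, include an initial state that moves according to $\nu=(\nu^-+\nu^+)/2$.

A Markovian policy is a vector $p\in[0,1]^n$ of probabilities of taking the risky action. The mixtures of a list form a polytope $Q$ of dimension at most $m-1$. Suppose the list is feasible with loss $g$.

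Fix $i$, and let $\chi^i_j=\mathbf 1[j>i]$. For each associated $\nu$, the rule $\chi^i$ spends exactly the budget. The mixture $p\in Q$ used at that start therefore satisfies $\sum_j\nu_j(\chi^i_j-p_j)\ge0$. Hence
$$gn\ge\sum_j\nu_j\,j\,(\chi^i_j-p_j)\ge\sum_j\nu_j\,e_j(p),\qquad e_j(p):=\big(j-i-\tfrac12\big)(\chi^i_j-p_j).$$
Each $e_j$ is affine and nonnegative on $[0,1]^n$.

Every distribution $\mu$ on $\{1,\dots,n\}$ satisfies $\mu\le4\nu$ for some associated $\nu$. To see this, choose $\nu^\pm_j\ge\lceil n\mu_j\rceil/(2n)$, which is possible because these numbers sum to at most $1$. By the minimax theorem, some $p^i\in Q$ has $e_j(p^i)\le4gn$ for all $j$. Since $\sum_{l\in\mathbb Z}(l-\frac12)^{-2}<10$,
$$\|p^i-\chi^i\|_2\le4\sqrt{10}\,gn.$$

Let $Z$ be the linear span of $Q-Q$. For $2\le i\le n-1$, the vector $\chi^{i-1}-\chi^i$ is the $i$-th standard basis vector. It lies within $8\sqrt{10}\,gn$ of $p^{i-1}-p^i\in Z$. The squared distances of these $2m$ orthonormal vectors from $Z$ sum to at least $2m-\dim Z\ge m$. Thus $640g^2n^2\ge1/2$. Since $n\le4m$, we obtain $g\ge1/(144m)$. ∎

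#### A.2.3. Proof of Theorem 5.3

The replacement in Algorithm 2 exists because $C_{\lambda-D_i}\ge C_\lambda\ge C_{\lambda+D_i}$. Both neighbors lie in $[0,1]$ and have lower level, so the loop terminates. The algorithm is therefore a policy graph whose nodes are the pairs $(s,\lambda)$ with $\lambda$ active at $s$.

**Width.** Fix a state and a level $i\ge1$. At most $4^{-i}/D_i=n2^{-i}$ points of this level lie below $4^{-i}$.

For each remaining active point $\lambda$, the function $\mu\mapsto\log(1+C_\mu)$ decreases by at least $\tau_i$ on $[\lambda,\lambda+D_i]$. These intervals are disjoint. Lemma 3.3(1) gives $C_{4^{-i}}-C_1\le4^i$, so the total decrease on $[4^{-i},1]$ is at most $\log(1+4^i)\le2i$. The width is therefore at most
$$n+1+\sum_{i\ge1}\big(n2^{-i}+2i\,n2^{-i/2}\big)\le20n.$$

**Feasibility.** Treat each transition and each replacement as one step. Consider the sum of $c/\varepsilon$ over past actions plus the current value $C_\lambda(s)$, which is taken to be zero after the episode ends. The Bellman equation for $\pi_\lambda$ preserves its conditional mean at transitions. Replacements preserve it by construction.

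This process is a nonnegative martingale with a bounded number of steps and initial mean at most $1$. The policy is therefore feasible. By optional stopping, the expectation of $C_\lambda(s)$ at any stopping time is also at most $1$.

**Reward.** Consider the past reward plus the current value $R_\lambda(s)$. Its initial mean is at least $\mathrm{OPT}(s_1)-1/n^2$, by Lemma 3.3. Transitions preserve its conditional mean.

At a replacement of level $i$, the optimality of $\pi_{\lambda'}$ gives $R_\lambda-R_{\lambda'}\le\lambda'(C_\lambda-C_{\lambda'})$. Since $C_\lambda-C_{\lambda'}$ has conditional mean zero,
$$\begin{aligned}\mathbb E[R_\lambda-R_{\lambda'}]&\le\mathbb E[(\lambda'-\lambda)(C_\lambda-C_{\lambda'})]=D_i\,\mathbb E|C_\lambda-C_{\lambda'}|\\&\le2D_i(C_\lambda-C_{\lambda+D_i})\le2D_i\tau_i(1+C_\lambda).\end{aligned}$$
The last inequality holds because $\lambda$ is inactive.

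An episode has at most one replacement of level $i$. By the stopping-time bound, it contributes at most $4D_i\tau_i$ to the expected loss. The total loss is at most
$$\frac1{n^2}\Big(1+4\sum_{i\ge1}2^{-i/2}\Big)\le\frac{11}{n^2}.$$
For $m\ge20$, take the largest power of two $n$ with $20n\le m$. Then $n>m/40$, and the loss is at most $17600/m^2$. For $m<20$, a Markovian policy that never resets already meets this bound.

**Lower bound.** Let $\mathcal B=\{1+j/m:0\le j\le m\}$. A single second-layer state has actions $b\in\{0\}\cup\mathcal B$, with cost $b\varepsilon$ and reward $\varphi(b)=b-b^2/4$. For each $b\in\mathcal B$, an initial state $s_b$ reaches it with probability $1/b$. Thus $\mathrm{OPT}(s_b)\ge\varphi(b)/b$.

Let $y_z$ be the mean action at node $z$ of the second-layer state. By concavity, that node earns at most $\varphi(y_z)$. There are at most $m$ nodes and $m+1$ points in $\mathcal B$. So some $b\in\mathcal B$ satisfies $|y_z-b|\ge1/(2m)$ for every $z$.

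Start from $s_b$ and condition on reaching the second layer. Feasibility gives $\mathbb E\,y_z\le b$. Since $\varphi'(b)\ge0$,
$$\mathbb E\,\varphi(y_z)=\varphi(b)+\varphi'(b)\,\mathbb E(y_z-b)-\tfrac14\mathbb E(y_z-b)^2\le\varphi(b)-\frac1{16m^2}.$$
As $b\le2$, the loss at $s_b$ is at least $1/(32m^2)$. ∎
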